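\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,dsfont,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\1}{\mathds{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ox}{\otimes}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\DI}{\mathrm{DI}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\re}{Re}
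\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Deterministic Identification at the Heisenberg Limit:\\
The Capacity of Finite-Dimensional Quantum Memory Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Colomer, Deppe, Boche and Winter showed that the linearithmic deterministic
identification (DI) capacity of a classical-quantum channel lies between one
quarter and one half of the Minkowski dimension of its square-root output set.
We determine the capacity in the more general setting of quantum reading, where
each letter selects a finite-dimensional quantum \emph{channel} that the
receiver may probe once, using arbitrary noiseless quantum operations. For every
alphabet, the capacity is half the lower Minkowski dimension of the set of
channels in a nonisotropic metric defined by their Stinespring isometries, and
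the strong converse holds. If the probe must be chosen before the message to be
tested is known, the capacity is half the lower dimension of the square-root Choi
states instead. For smooth $d$-parameter families satisfying constant-rank
conditions, the capacity is $(d+h)/2$, where $h$ counts the Heisenberg-limited
directions, while the simultaneous capacity is $d/2$. For every family of
unitary gates, simultaneous decoding loses exactly half of the capacity. Channels
with trivial input recover the classical-quantum setting, where the known upper
bound is therefore tight.
\end{abstract}

\section{Introduction}
A receiver who has to reconstruct a message obtains a number of bits
proportional to the number $n$ of channel uses \cite{Shannon}. Ahlswede and Dueck
\cite{AD} found that far longer messages are possible in \emph{identification},
where he only decides whether the message equals one that he has chosen. With
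randomized encoders, the number $N$ of messages then obeys $\log N\sim 2^{nR}$.
L\"ober \cite{Loeber} extended the problem to quantum channels. He observed that
the tests for different messages may be incompatible, and called a code
\emph{simultaneous} if they can be performed together.

Deterministic identification (DI) does without randomness at the encoder. For
continuous input alphabets its natural scale is \emph{linearithmic},
$\log N\sim Rn\log n$ \cite{SPBD}, and the optimal rate $\dot C_{\DI}$ is tied to a
fractal dimension \cite{CDBW:dim}. For classical-quantum (cq) channels, a
hypothesis testing lemma for typical projectors gives the following bounds.

\begin{theorem}[{Colomer \emph{et al.} \cite{CDBW:dim,CDBW:qHTL}}]
\label{thm:known}
Let $W:\cX\to\cS(B)$ be a cq-channel with $B$ finite-dimensional, and let $d$ be
the lower Minkowski dimension of $\{\sqrt{W_x}:x\in\cX\}$. Then
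$\frac14d\leq\dot C_{\DI}(W)\leq\frac12d$. The upper bound is attained if all
$W_x$ are pure.
\end{theorem}

The authors of \cite{CDBW:qHTL} suggested that the upper bound is always the
capacity, and asked whether simultaneous decoding costs any rate. Since then,
multi-layer codes, which go back to \cite{Galaxy}, have closed the corresponding
gap for the Gaussian channel \cite{CDBW:Gauss} (see also \cite{HB}) and for
classical channels with a one-dimensional image containing a curve
\cite{CDBW:Bern}.

In all these models the receiver is handed a state. In many identification
problems, such as checking a passive tag or a stored record, he supplies the
signal himself and the letter only acts on it. A letter is then a quantum
channel. This is the setting of \emph{quantum reading}, whose transmission
capacity was studied in \cite{PLGMB,DW}. To our knowledge its DI capacity has not
been considered. A \emph{memory cell} is a family $W=(W_x)_{x\in\cX}$ of quantum
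channels from $A$ to $B$. Throughout, all Hilbert spaces are finite-dimensional
and the alphabet $\cX$ is arbitrary.

\begin{definition}
\label{def:code}
A \emph{tester} $\sT$ prepares a state, calls each of $n$ cells once in a
predetermined order, applies arbitrary channels to its own memory between the
calls, and ends with a measurement that accepts or rejects. It is \emph{parallel}
if all calls are made at once. We write $\sT(u)$ for its acceptance probability
when the cells hold the word $u\in\cX^n$. An
$(n,N,\lambda_1,\lambda_2)$-\emph{DI code} for $W$ is a family
$\{(u_j,\sT_j):j\in[N]\}$ such that, for all $j\neq k$,
\[
  \sT_j(u_j)\geq1-\lambda_1,\qquad \sT_j(u_k)\leq\lambda_2 .
\]
The code has a \emph{fixed probe} if the testers differ only in their final
measurement. It is \emph{simultaneous} if, in addition, these measurements are
coarse-grainings of one POVM.
\end{definition}

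Let $N_{\DI}(n,\lambda_1,\lambda_2)$ be the largest size of a code, and put
\[
  \dot C_{\DI}(W):=\inf_{\lambda_1,\lambda_2>0}\liminf_{n\to\infty}
  \frac{\log N_{\DI}(n,\lambda_1,\lambda_2)}{n\log n}.
\]
The superscripts ``fix'' and ``sim'' denote the same quantities for the two
restricted classes of codes. For $|A|=1$ a memory cell is a cq-channel, and these
are the usual definitions.

The obvious way to read a cell is to feed it half of a maximally entangled state.
This produces the cq-channel of Choi states, to which Theorem \ref{thm:known}
applies. We show that this approach, like every other fixed probe, can lose half
of the capacity. The relevant geometry is given by the metric
\begin{equation}
\label{eq:Delta}
  \Delta(\cN,\cM):=\inf_{V,V'}\big\|\1-V^\dagger V'\big\|^{1/2},
\end{equation}
where $V$ and $V'$ run over Stinespring isometries of $\cN$ and $\cM$ with a
common environment. Let $\underline d_\Delta(W)$ be the lower Minkowski dimension
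of $\{W_x\}$ in this metric, and $\underline d_M(\sqrt{\cJ})$ the ordinary lower
Minkowski dimension of the square roots of the Choi states. Our main result is
that every memory cell satisfies
\begin{equation}
\label{eq:main}
  \dot C_{\DI}(W)=\frac12\,\underline d_\Delta(W),\qquad
  \dot C^{\mathrm{fix}}_{\DI}(W)=\frac12\,\underline d_M\big(\sqrt{\cJ}\big).
\end{equation}
Both formulas hold with a strong converse against adaptive testers, and both are
attained by parallel ones. For $|A|=1$ they coincide and close the gap in Theorem
\ref{thm:known}.

For $|A|>1$, even a smooth family of channels can have a $\Delta$-dimension
larger than its number $d$ of parameters. Under the constant-rank conditions of
Definition \ref{def:regular}, we obtain
\begin{equation}
\label{eq:smooth}
  \dot C_{\DI}(W)=\frac{d+h}{2},\qquad \dot C^{\mathrm{sim}}_{\DI}(W)=\frac d2 .
\end{equation}
Here $h$ is the number of independent generators modulo the Kraus span. A
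generator outside this span is the known criterion for Heisenberg scaling in
quantum metrology \cite{FI,ZJ}. Thus simultaneous and general DI separate already
for the qubit phase gate, whose two capacities are $\frac12$ and $1$.

The gain may look surprising, since each cell holds a different letter and is
called only once. For phase sensors, however, it is known that an entangled probe
can measure one chosen linear combination of the $n$ phases at the Heisenberg
limit, although it does not help to estimate all of them \cite{Eldredge,Proctor}.
We construct codes in which a bounded number of linear combinations, chosen
according to the message under test, suffice to identify it. The arrangement of
code words on nested spheres is taken from \cite{Galaxy,CDBW:Gauss,CDBW:Bern}.
The main work is to find, for an arbitrary set of noisy channels and at every
scale, coordinates whose linear combinations can be measured with the required
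precision.

After the preliminaries in Section \ref{sec:prelim}, we construct these
coordinates in Section \ref{sec:lemma}. Section \ref{sec:DI} proves
Eq.~\eqref{eq:main}. Section \ref{sec:examples} treats unitary and smooth cells,
and Section \ref{sec:conclusions} discusses the results.

\section{Preliminaries}
\label{sec:prelim}
We write $\|\cdot\|$ for the operator norm, take logarithms to base $2$, and omit
identity tensor factors. We identify letters with their channels, so that the
alphabet is $\widetilde\cX=\{W_x:x\in\cX\}$. The linear maps from operators on $A$
to operators on $B$ form a complex vector space of dimension
\[
  m:=|A|^2|B|^2 .
\]
The dual $\Phi^*$ of such a map is defined by $\Tr\Phi(X)O=\Tr X\Phi^*(O)$. A
\emph{dilation} of a channel $\cN$ is an isometry $V:A\to B\ox E$ with
$\cN^*(O)=V^\dagger OV$. We use three standard facts; see \cite[Secs.~2.2 and
3.3]{Watrous} for the first two and \cite[Thm.~8.4]{Paulsen} for the third.
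\begin{itemize}
\item[(F1)] If $X:A\to B\ox E$ and $X':A\to B\ox E'$ satisfy
$X^\dagger OX=X'^\dagger OX'$ for all $O$ on $B$, and $|E|\geq|E'|$, then $X=ZX'$
for an isometry $Z:E'\to E$.
\item[(F2)] The diamond norm $\|\Phi\|_\diamond$ is the maximum of
$\|(\Phi\ox\id_R)(\ket a\bra b)\|_1$ over all systems $R$ and unit vectors
$a,b\in A\ox R$. It equals the completely bounded norm of $\Phi^*$, and is $1$ for
channels.
\item[(F3)] For every linear map $\Phi$ there are $E$ and $P,Q:A\to B\ox E$ with
$\Phi^*(O)=P^\dagger OQ$ and $\|P\|^2=\|Q\|^2=\|\Phi\|_\diamond$.
\end{itemize}

For isometries between the same spaces put
$\varrho(V,V')=\|\1-V^\dagger V'\|^{1/2}$. For unit vectors this is the
nonisotropic metric of the complex sphere \cite[Sec.~5.1]{Rudin}. We have
\begin{equation}
\label{eq:rho}
  \tfrac12\|V-V'\|^2\leq\varrho(V,V')^2\leq\|V-V'\|,
\end{equation}
because $(V-V')^\dagger(V-V')=2\re(\1-V^\dagger V')$ and
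$\1-V^\dagger V'=V^\dagger(V-V')$. The first inequality and the identity
\[
  \1-V^\dagger V''=(\1-V^\dagger V')+(\1-V'^\dagger V'')+(V-V')^\dagger(V'-V'')
\]
show that $\varrho$ satisfies the triangle inequality.

The distance $\Delta$ of Eq.~\eqref{eq:Delta} is the infimum of $\varrho$ over
dilations. The infimum of $\|V-V'\|$ is the Bures distance $\beta$ of the channels
\cite{KSW}. By (F1), any two dilations of one channel agree after their
environments are embedded in a common one. Hence $\Delta$ and $\beta$ inherit the
triangle inequality. They are metrics, since
\begin{equation}
\label{eq:compare}
  \|\cN-\cM\|_\diamond\leq2\beta(\cN,\cM),\qquad
  \tfrac12\beta^2\leq\Delta^2\leq\beta .
\end{equation}
Dilations with orthogonal environments show that $\Delta\leq1$.

For a metric on $\widetilde\cX$, let $\Pi_\delta$ be the largest size of a
\emph{$\delta$-packing}, that is, a subset with all distances greater than
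$\delta$. Every point lies within distance $\delta$ of a largest packing. The
lower and upper Minkowski dimensions are
\[
  \underline d=\liminf_{\delta\to0}\frac{\log\Pi_\delta}{-\log\delta},\qquad
  \overline d=\limsup_{\delta\to0}\frac{\log\Pi_\delta}{-\log\delta}.
\]
As $\Pi_\delta$ is monotone, both limits may be taken along any sequence
$\delta_n=cn^{-\gamma}$ with $c,\gamma>0$. The subscripts $\Delta$, $\beta$ and $M$
refer to the metric $\Delta$, the metric $\beta$, and any norm, respectively.

The metric $\beta$ gives the dimension used in Theorem \ref{thm:known}. Indeed, for
states ($|A|=1$) Uhlmann's theorem gives $\beta^2=2\Delta^2=2(1-F)$, where
$F=\|\sqrt\rho\sqrt\sigma\|_1$. The standard bounds
$F^2\leq\Tr\sqrt\rho\sqrt\sigma\leq F$ then yield
$\beta\leq\|\sqrt\rho-\sqrt\sigma\|_2\leq\sqrt2\beta$. For general $A$, let
$\cJ=\{J_x\}$ be the set of normalized Choi states. Purifications of $J_x$
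correspond to dilations of $W_x$, so
$\beta(J_x,J_{x'})=\inf\|V-V'\|_2/\sqrt{|A|}$. This is within a factor
$\sqrt{|A|}$ of $\beta(W_x,W_{x'})$. Together with Eq.~\eqref{eq:compare} we get
\begin{equation}
\label{eq:dims}
  \underline d_M\big(\sqrt\cJ\big)=\underline d_\beta(W)
  \leq\underline d_\Delta(W)\leq2\,\underline d_\beta(W)<\infty,
\end{equation}
with $\underline d_\Delta=\underline d_\beta$ if $|A|=1$. The same holds for the
upper dimensions.

\section{Hypothesis Testing Lemma for channels}
\label{sec:lemma}
The tests of \cite{CDBW:qHTL} are typical projectors of output states. A word of
channels has no output state until a probe is chosen, so we need to choose probe
and measurement together. We do this through the following objects.

\begin{definition}
A \emph{visibility} is a linear functional of the form
\[
  z(\Phi)=\Tr\big[U\,(\Phi\ox\id_R)(\ket a\bra b)\big],
\]
where $R$ is any system, $a,b\in A\ox R$ are unit vectors and $U$ is a unitary on
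$B\ox R$.
\end{definition}

By (F2), $|z(\Phi)|\leq\|\Phi\|_\diamond$, and for each $\Phi$ some visibility has
$z(\Phi)=\|\Phi\|_\diamond$. Visibilities are closed under multiplication by a
phase. They are also closed under convex combinations, by taking direct sums of
the systems $R$. The choice $a=b$, $U=\1$ gives a visibility $z_0$ equal to $1$ on
all channels. So, on channels, the \emph{dilution} $1+t(z-1)$ of a visibility $z$
is again a visibility for each $t\in[0,1]$.

Products of visibilities can be measured by a Hadamard test. Let $z_i$, given by
$(a_i,b_i,U_i)$, be visibilities for the cells in a set $I$, and let $|\omega|=1$.
Prepare
\[
  \frac1{\sqrt2}\Big(\ket0\bigotimes_{i\in I}\ket{a_i}
  +\ket1\bigotimes_{i\in I}\ket{b_i}\Big)
\]
and send the $A$ systems through the cells. Apply $\omega\bigotimes_iU_i$ if the
first qubit is $\ket0$, and measure $\sigma_x$ on that qubit. If cell $i$ holds the
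channel $\cN_i$, the outcome $Y\in\{\pm1\}$ has mean
\begin{equation}
\label{eq:hadamard}
  \mathbb E\,Y=\re\Big[\omega\prod_{i\in I}z_i(\cN_i)\Big].
\end{equation}

A long product is informative only if its factors are close to $1$. We therefore
need visibilities that separate two channels by as much as they deviate from $1$.
The next lemma provides them at the scale $\Delta^2$. The operator
$\1-V^\dagger V'$ is familiar from converse bounds for channel discrimination
\cite{YF,HMNW}; part (ii) turns it into a test.

\begin{lemma}
\label{lemma:HTL}
Let $\cN,\cM$ be channels from $A$ to $B$.
\begin{itemize}
\item[(i)] Every visibility satisfies
$|1-z(\cM)|^{1/2}\leq|1-z(\cN)|^{1/2}+2\Delta(\cN,\cM)$.
\item[(ii)] For every $0<\tau\leq\frac14\Delta(\cN,\cM)^2$ there is a visibility
with $|1-z(\cN)|\leq\tau=|z(\cN)-z(\cM)|$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $V,V'$ be dilations of $\cN,\cM$. Then
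$|1-z(\cN)|^{1/2}=\varrho(Vb,UVa)$, and likewise for $\cM$. Both
$\varrho(V'b,Vb)$ and $\varrho(UVa,UV'a)$ are at most $\varrho(V,V')$. The triangle
inequality gives the claim.

(ii) Consider the complex affine combination
\[
  \Phi=\frac{1+\ii}{2}\,\cN+\frac{1-\ii}{2}\,\cM .
\]
It preserves the trace, so $\|\Phi\|_\diamond=1+\eta$ with $\eta\geq0$. We first
show that
\begin{equation}
\label{eq:eta}
  \Delta(\cN,\cM)^2\leq7\eta .
\end{equation}
Take $P,Q$ from (F3) and write $P=S-\ii T$, $Q=S+\ii T$. Comparing Hermitian and
anti-Hermitian parts of $\Phi^*(O)=P^\dagger OQ$ for Hermitian $O$, we find
\begin{equation}
\label{eq:parts}
  \tfrac12(\cN^*+\cM^*)(O)=S^\dagger OS-T^\dagger OT,\qquad
  \tfrac12(\cN^*-\cM^*)(O)=S^\dagger OT+T^\dagger OS .
\end{equation}
For $O=\1$ this says that $S^\dagger S=\1+T^\dagger T$ and that
$S^\dagger T=\ii H$ with $H$ Hermitian. Hence $P^\dagger P$ and $Q^\dagger Q$ are the
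two operators $\1+2T^\dagger T\pm2H$. Both are at most $(1+\eta)\1$, so
\begin{equation}
\label{eq:small}
  \|T\|^2\leq\eta/2,\qquad\|H\|\leq\eta/2 .
\end{equation}

Put $X_\pm=S\pm T$. Then $X_+^\dagger X_-=\1-2\ii H$, and Eq.~\eqref{eq:parts}
becomes
\[
  X_+^\dagger OX_+=\cN^*(O)+2T^\dagger OT,\qquad
  X_-^\dagger OX_-=\cM^*(O)+2T^\dagger OT .
\]
Each right-hand side is also represented by the direct sum of $\sqrt2\,T$ and a
dilation of the channel. After enlarging $E$, (F1) therefore gives decompositions
$X_\pm=V_\pm+R_\pm$, in which $V_+$ is a dilation of $\cN$, $V_-$ is a dilation of
$\cM$, and
\[
  V_\pm^\dagger R_\pm=0,\qquad R_\pm^\dagger R_\pm=2T^\dagger T\leq\eta\1 .
\]
Since $X_+-X_-=2T$, we have
\[
  R_+^\dagger X_-=R_+^\dagger R_+-2R_+^\dagger T,\qquad
  X_+^\dagger R_-=R_-^\dagger R_-+2T^\dagger R_- .
\]
By Eq.~\eqref{eq:small}, both have norm at most $(1+\sqrt2)\eta$. It follows that
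\[
  \1-V_+^\dagger V_-=2\ii H+R_+^\dagger X_-+X_+^\dagger R_--R_+^\dagger R_-
\]
has norm at most $(4+2\sqrt2)\eta\leq7\eta$. This proves Eq.~\eqref{eq:eta}.

Now choose a visibility with $z(\Phi)=1+\eta$, and let $\xi=z(\cN)$,
$\zeta=z(\cM)$. Taking the real part of $z(\Phi)=1+\eta$ gives
\[
  \sigma:=|\xi-\zeta|\geq\im(\zeta-\xi)=2\eta+(1-\re\xi)+(1-\re\zeta)
  \geq2\eta+1-|\xi| .
\]
Multiply $z$ by a phase so that $\xi\geq0$. Then $|1-\xi|\leq\sigma$, and
$\sigma\geq2\eta\geq\tau$ by Eq.~\eqref{eq:eta}. The dilution of $z$ with
$t=\tau/\sigma$ has the required properties.
\end{proof}

The visibility in part (ii) depends on both channels, whereas an identification
test must work against all alternatives at once. On a set of small diameter, $m$
visibilities are enough to replace all the pairwise ones.

\begin{lemma}
\label{lemma:chart}
Let $\cQ$ be a finite set of channels of $\Delta$-diameter at most $r>0$, and let
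$0<q\leq1$. There are visibilities $z_1,\dots,z_m$ such that the functions
$f_\alpha=(z_\alpha-1)/(9r^2)$ satisfy $|f_\alpha|\leq1$ on $\cQ$, and
\[
  \max_\alpha|f_\alpha(\cN)-f_\alpha(\cM)|\geq\frac{q^2}{36m}
  \quad\text{for all }\cN,\cM\in\cQ\text{ with }\Delta(\cN,\cM)>qr .
\]
We call $f=(f_1,\dots,f_m):\cQ\to\mathbb C^m$ a \emph{chart} of $\cQ$.
\end{lemma}

\begin{proof}
For each pair at distance greater than $qr$, take a visibility $z$ from Lemma
\ref{lemma:HTL}(ii) with $\tau=q^2r^2/4$. By part (i),
$|1-z|\leq(qr/2+2r)^2\leq9r^2$ on all of $\cQ$.

The finitely many functionals $z-z_0$ span a space of dimension at most $m$. As in
Auerbach's lemma, choose among them a basis $(z_\alpha-z_0)$ whose determinant has
the largest modulus. By Cramer's rule, each $z-z_0$ is a combination of this basis
with coefficients of modulus at most $1$. So if $z$ separates two channels by
$\tau$, some $z_\alpha$ separates them by at least $\tau/m$. Pad the list with
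copies of $z_0$ if it is shorter than $m$, and divide by $9r^2$.
\end{proof}

It remains to measure linear functions of these coordinates. A \emph{statistic at
scale $s>0$} is given by visibilities $z_{i\alpha}$ and complex numbers
$c_{i\alpha}$ with $|c_{i\alpha}|\leq1$, for $i\in[n]$ and $\alpha\in[m]$. Its value on
a word $v=(v_1,\dots,v_n)$ of channels is
\[
  \Lambda(v)=\frac1{ns}\re\sum_{i,\alpha}\overline{c_{i\alpha}}\,
  \big(z_{i\alpha}(v_i)-1\big).
\]
The word is \emph{admissible} for $\Lambda$ if $|z_{i\alpha}(v_i)-1|\leq s$ for all
$i$ and $\alpha$.

\begin{lemma}
\label{lemma:estimate}
Let $\Lambda_1,\dots,\Lambda_L$ be statistics at scales $s_\ell\geq1/n$. Let
$0<g\leq1$ and $D=4mL$. With one parallel call to each cell, the receiver can
produce estimates $\widehat\Lambda_1,\dots,\widehat\Lambda_L$ such that, for every
$\ell$ and every word $v$ admissible for $\Lambda_\ell$,
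\[
  \Pr\big\{|\widehat\Lambda_\ell-\Lambda_\ell(v)|>g\big\}
  \leq2e^{-ns_\ell g^3/(16D^3)} .
\]
\end{lemma}

\begin{proof}
Give each cell an independent uniform label in $[L]$. The cells with label $\ell$
are used for $\widehat\Lambda_\ell$ only. We fix $\ell$ and drop it from the
notation. Write
\[
  \overline{c_{i\alpha}}=\sum_{\omega\in\{\pm1,\pm\ii\}}\omega\,t_{i\alpha\omega},
  \qquad t_{i\alpha\omega}\in[0,1].
\]
Let $k=\lceil g/(Ds)\rceil$. Independently of the labels, split $[n]$ into
$K=\lceil n/k\rceil$ blocks of size at most $k$. Since $ns\geq1$, we have
$K\leq2nDs/g$.

For each block $I$, draw $(\alpha,\omega)$ independently and uniformly. Run the test
\eqref{eq:hadamard} with phase $\omega$ on the cells of $I$ that carry the label
$\ell$, using the visibilities $1+t_{i\alpha\omega}(z_{i\alpha}-1)$. Call its outcome
$Y_I$. Different blocks use disjoint cells and independent randomness, so the
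$Y_I$ are independent. Set
\[
  \widehat\Lambda=\frac D{ns}\sum_IY_I .
\]

Averaging Eq.~\eqref{eq:hadamard} over the labels gives
\[
  \mathbb E[Y_I\,|\,\alpha,\omega]=\re\Big[\omega\prod_{i\in I}(1+y_i)\Big],\qquad
  y_i=\frac{t_{i\alpha\omega}}{L}\big(z_{i\alpha}(v_i)-1\big).
\]
Here $|y_i|\leq s$ and $|1+y_i|\leq1$. Telescoping the product twice, we obtain
\[
  \Big|\prod_{i\in I}(1+y_i)-1-\sum_{i\in I}y_i\Big|
  \leq\sum_{i<i'}|y_i||y_{i'}|\leq\tfrac12|I|(k-1)s^2 .
\]
Now average over $(\alpha,\omega)$ and sum over the blocks. The constant terms
cancel, and the linear terms add up to $ns\Lambda(v)/D$. Hence
\[
  |\mathbb E\,\widehat\Lambda-\Lambda(v)|\leq\tfrac12D(k-1)s\leq g/2 .
\]
By Hoeffding's inequality \cite{Hoeffding}, a sum of $K$ independent signs deviates
from its mean by more than $x$ with probability at most $2e^{-x^2/(2K)}$. The
choice $x=nsg/(2D)$ completes the proof.
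\end{proof}

\section{Identification via memory cells}
\label{sec:DI}
We now turn a single-letter packing in the metric $\Delta$ into a DI code that uses
almost the whole rate of the packing.

\begin{theorem}
\label{thm:construction}
Let $L\geq1$ be an integer, and let $0<q\leq1$ satisfy $nq^{2L+5}\geq2(72m)^2$. Let
$\cP\subset\widetilde\cX$ be a $q^L$-packing for $\Delta$. Then there is an
$(n,N,\lambda,\lambda)$-DI code with parallel testers and
\[
  N\geq2^{-4mLn}\,|\cP|^{(1-Lq)n},\qquad \lambda=2Le^{-cnq^{2L+15}},
\]
where $c>0$ depends only on $m$ and $L$.
\end{theorem}

\begin{proof}
\emph{Partitions.} We build nested partitions of $\cP$ at levels $\ell=0,\dots,L$,
whose parts have diameter at most $q^\ell$. Level $0$ has the single part $\cP$.
Given a part $\cQ$ of level $\ell-1$, take a chart of $\cQ$ from Lemma
\ref{lemma:chart} with $r=q^{\ell-1}$. Tile $\mathbb C^m=\mathbb R^{2m}$ by a grid of
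half-open cubes of side
\[
  w=\frac{q^2}{72m}.
\]
The nonempty preimages of the cubes are the parts of level $\ell$ inside $\cQ$. On
each of them every $f_\alpha$ varies by at most $\sqrt2w<q^2/(36m)$, so its diameter
is at most $q^\ell$. The parts of level $L$ are single points.

The \emph{parity} of a part is the vector of integer coordinates of its cube,
modulo $2$. For $\cN\in\cP$, let $f^\ell(\cN)\in\mathbb C^m$ be its image under the
chart of its part of level $\ell-1$. If $\cN$ and $\cM$ share their part of level
$\ell-1$, and lie in different parts of level $\ell$ with equal parity, then
\begin{equation}
\label{eq:gap}
  |f^\ell(\cN)-f^\ell(\cM)|_2\geq w .
\end{equation}

\emph{Code words.} For $u=(u_1,\dots,u_n)\in\cP^n$, let $[u]_\ell$ be the sequence of
level-$\ell$ parts containing its letters. A Hamming ball of radius $qn$ contains at
most $2^n|\cP|^{qn}$ such sequences. We can therefore colour the sequences greedily
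with at most this many colours, so that distinct sequences of one colour differ in
more than $qn$ positions. The \emph{signature} of $u$ records, for each
$\ell\in[L]$,
\begin{itemize}
\item[(a)] the colour of $[u]_\ell$;
\item[(b)] the parities of the $n$ parts in $[u]_\ell$;
\item[(c)] the integer part of $\sum_i|f^\ell(u_i)|_2^2\in[0,mn]$.
\end{itemize}
The number of signatures is at most
\[
  \big(2^n|\cP|^{qn}\,2^{2mn}(mn+1)\big)^L\leq2^{4mLn}|\cP|^{Lqn}.
\]
Let $\cC$ be a largest set of words with a common signature. It has the claimed
size.

\emph{Testers.} Fix $u\in\cC$. For $\ell\in[L]$, define a statistic $\Lambda_\ell$ at
scale $s_\ell=9q^{2\ell-2}\geq q^{2L}\geq1/n$ as follows. At position $i$ use the
visibilities of the chart of the level-$(\ell-1)$ part of $u_i$, and the coefficients
$c_{i\alpha}=f^\ell_\alpha(u_i)$. Every $v\in\cP^n$ with $[v]_{\ell-1}=[u]_{\ell-1}$ is
admissible for $\Lambda_\ell$, and for such words
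\[
  \Lambda_\ell(v)=\frac1n\sum_i\re\big\langle f^\ell(u_i),f^\ell(v_i)\big\rangle .
\]
The tester for $u$ applies Lemma \ref{lemma:estimate} with $g=qw^2/8$. It accepts if
and only if $|\widehat\Lambda_\ell-\Lambda_\ell(u)|\leq g$ for all $\ell$. Since $g$ is
a constant multiple of $q^5$, each failure probability in the lemma is at most
$\lambda/L$ for a suitable $c=c(m,L)$.

\emph{Errors.} The word $u$ is admissible at all levels, so it is rejected with
probability at most $\lambda$. Let $v\in\cC$ be another word, and let $\ell\geq1$ be
the first level with $[v]_\ell\neq[u]_\ell$. Then $v$ is admissible for $\Lambda_\ell$.
By (a) and (b), Eq.~\eqref{eq:gap} applies in more than $qn$ positions. Using also
(c) and $qnw^2\geq2$, we get
\begin{align*}
  2n\big(\Lambda_\ell(u)-\Lambda_\ell(v)\big)
  &=\sum_i|f^\ell(u_i)-f^\ell(v_i)|_2^2
    +\sum_i|f^\ell(u_i)|_2^2-\sum_i|f^\ell(v_i)|_2^2\\
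  &>qnw^2-1\geq4gn .
\end{align*}
Thus $v$ can be accepted only if $|\widehat\Lambda_\ell-\Lambda_\ell(v)|>g$. This has
probability at most $\lambda/L$.
\end{proof}

The next theorem shows that this construction is optimal. It covers both the
pessimistic and the optimistic capacity of \cite{CDBW:dim}.

\begin{theorem}
\label{thm:capacity}
For every finite-dimensional memory cell $W$ and all $\lambda_1,\lambda_2>0$ with
$\lambda_1+\lambda_2<1$,
\[
  \dot C_{\DI}(W)=\liminf_{n\to\infty}
  \frac{\log N_{\DI}(n,\lambda_1,\lambda_2)}{n\log n}
  =\frac12\,\underline d_\Delta(W).
\]
The corresponding limit superior equals $\frac12\overline d_\Delta(W)$.
\end{theorem}

\begin{proof}
For the direct part, fix $L$ and put $q=n^{-1/(2L+16)}$. Let $\cP$ be a largest
$\delta$-packing with $\delta=q^L=n^{-L/(2L+16)}$. Theorem \ref{thm:construction}
applies for large $n$. Its errors vanish, since $nq^{2L+15}=1/q\to\infty$, and
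\[
  \frac{\log N}{n\log n}\geq(1-Lq)\,\frac L{2L+16}\,
  \frac{\log\Pi_\delta}{-\log\delta}-\frac{4mL}{\log n}.
\]
Let $n\to\infty$ and then $L\to\infty$.

The converse uses the hybrid argument of \cite{BBBV}. Purify a tester, and replace
the $i$-th cell by a dilation $V_i$ whose environment is not touched again. The
vector $\psi(V_1,\dots,V_n)$ before the final measurement is linear in each $V_i$, so
it is defined for contractions as well. Compare two runs, with contractions $V_i$
and $V_i'$. The isometries of the tester preserve the inner product of the two
vectors, and the call to cell $i$ changes it by at most $\|\1-V_i^\dagger V_i'\|$.
Hence
\begin{equation}
\label{eq:hybrid}
  \big|1-\langle\psi(V_1,\dots,V_n),\psi(V_1',\dots,V_n')\rangle\big|
  \leq\sum_i\|\1-V_i^\dagger V_i'\| .
\end{equation}
For unit vectors with $|\langle\psi,\psi'\rangle|\geq1-\epsilon$, the probabilities
of any measurement outcome differ by at most $\sqrt{2\epsilon}$. Every tester
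therefore satisfies
\begin{equation}
\label{eq:tester}
  |\sT(u)-\sT(v)|^2\leq2\sum_i\Delta(u_i,v_i)^2 .
\end{equation}

Let $\mu=1-\lambda_1-\lambda_2$ and $\delta=\mu/(3\sqrt n)$. Round each letter of each
code word to a point of a largest $\delta$-packing within distance $\delta$. If two
messages had the same rounded word, the right-hand side of Eq.~\eqref{eq:tester}
would be at most $8n\delta^2<\mu^2$. This contradicts Definition \ref{def:code}. So
$N\leq\Pi_\delta^{\,n}$, which gives both upper bounds.
\end{proof}

For $|A|=1$, Eq.~\eqref{eq:dims} identifies the capacity with the upper bound of
Theorem \ref{thm:known}.

\begin{corollary}
\label{cor:cq}
Every cq-channel $W$ with finite-dimensional output has
$\dot C_{\DI}(W)=\frac12\underline d_M(\{\sqrt{W_x}:x\in\cX\})$. This includes
classical channels with finite output, and finite-dimensional quantum channels used
with product inputs from a given set of states. \hfill\qedsymbol
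\end{corollary}

The probes in Theorem \ref{thm:construction} depend on the message under test. We
now determine what is possible without this freedom. A pairwise bound such as
Eq.~\eqref{eq:tester} cannot give the answer, because a fixed probe may be optimal for
any one pair of words. We use a randomized rounding instead, which cancels the
first-order terms in Eq.~\eqref{eq:hybrid} on average.

\begin{theorem}
\label{thm:fixed}
For every finite-dimensional memory cell $W$ and all $\lambda_1,\lambda_2>0$ with
$\lambda_1+\lambda_2<1$,
\[
  \dot C^{\mathrm{fix}}_{\DI}(W)=\liminf_{n\to\infty}
  \frac{\log N^{\mathrm{fix}}_{\DI}(n,\lambda_1,\lambda_2)}{n\log n}
  =\frac12\,\underline d_M\big(\sqrt\cJ\big),
\]
and the corresponding limit superior equals $\frac12\overline d_M(\sqrt\cJ)$.
Moreover,
\begin{equation}
\label{eq:sim}
  \frac12\,\underline d_M\big(\widetilde\cX\big)
  \leq\dot C^{\mathrm{sim}}_{\DI}(W)\leq\dot C^{\mathrm{fix}}_{\DI}(W).
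\end{equation}
\end{theorem}

\begin{proof}
For the direct part, prepare the Choi state of each cell and apply Theorem
\ref{thm:capacity} to the cq-channel $x\mapsto J_x$. Each of its testers amounts to a
final measurement on the $n$ Choi states.

For the converse, let $\mu=1-\lambda_1-\lambda_2$ and $\delta=\mu/(6\sqrt n)$. Let $\cP$
be a largest $(\delta/2)$-packing of $\widetilde\cX$ for $\beta$. Fix a finite set $\cF$
of Hermitian operators on $A$, of norm at most $2$, whose convex hull contains all
Hermitian operators of norm at most $1$. It depends only on $|A|$. Let $\cP'$ consist
of the at most $|\cP||\cF|$ channels
\[
  \rho\mapsto\cN\big(e^{\ii H}\rho\,e^{-\ii H}\big),\qquad\cN\in\cP,\quad H\in\delta\cF .
\]
They need not belong to $\widetilde\cX$, but the probe can be applied to them.

Consider one letter of a code word. It has a dilation $V$ with $\|V-V_0\|\leq\delta$,
where $V_0$ is a dilation of a channel in $\cP$. Write
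\[
  V_0^\dagger V=\1-G+\ii K
\]
with $G,K$ Hermitian. Then $\|G\|\leq\delta^2/2$ and $\|K\|\leq\delta$. Choose a random
$H\in\delta\cF$ with mean $K$, and put $\widetilde V=V_0e^{\ii H}$. This is a dilation of
a channel in $\cP'$. Its mean is the contraction
$\mathbb E\widetilde V=V_0(\1+\ii K+R)$, where $\|R\|\leq2\delta^2$. Therefore
\[
  \big\|\1-V^\dagger\,\mathbb E\widetilde V\big\|
  =\big\|G+\ii GK-K^2-V^\dagger V_0R\big\|\leq4\delta^2 .
\]

Round the $n$ letters independently in this way. By multilinearity,
$\mathbb E\,\psi(\widetilde V_1,\dots,\widetilde V_n)
=\psi(\mathbb E\widetilde V_1,\dots,\mathbb E\widetilde V_n)$, so
Eq.~\eqref{eq:hybrid} gives
\[
  \mathbb E\,\re\big\langle\psi(V_1,\dots,V_n),
  \psi(\widetilde V_1,\dots,\widetilde V_n)\big\rangle\geq1-4n\delta^2 .
\]
Some outcome of the rounding attains this bound. The map $\psi$ is common to all
testers, because the probe is fixed. Thus each code word $u$ has a rounded word
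$\widetilde u\in(\cP')^n$ such that
\[
  |\sT_j(u)-\sT_j(\widetilde u)|\leq\sqrt{8n}\,\delta<\mu/2\qquad\text{for all }j .
\]
Two messages cannot have the same rounded word, so $N\leq(|\cP||\cF|)^n$. By
Eq.~\eqref{eq:dims}, this proves the converse.

For the lower bound in Eq.~\eqref{eq:sim}, measure each Choi state with a fixed
informationally complete POVM. The outcome distribution $p_x$ is an injective linear
function of $W_x$, and $|\sqrt{p_x}-\sqrt{p_{x'}}|_2\geq\frac12|p_x-p_{x'}|_2$. By
Corollary \ref{cor:cq}, the classical channel $x\mapsto p_x$ has capacity at least
$\frac12\underline d_M(\widetilde\cX)$. Its tests are randomized functions of the
classical outcomes, so they can all be performed together.
\end{proof}

The gain over fixed probes also requires coherence between cells. Suppose that each
tester is parallel and uses a product probe $\bigotimes_i\ket{a_i}$, with
$a_i\in A\ox R_i$ depending on the message. The purified outputs of two words then
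have an overlap of modulus at least $1-\frac12\sum_i\|V_i-V_i'\|^2$. The converse of
Theorem \ref{thm:capacity} thus holds with $\beta$ in place of $\Delta$, and the rate is
again at most $\frac12\underline d_M(\sqrt\cJ)$.

\section{Contrasting examples:\\ the cost of simultaneous decoding}
\label{sec:examples}
By Eq.~\eqref{eq:dims}, adapting the probe to the message can at most double the
capacity. Unitary cells always attain this factor.

\begin{theorem}
\label{thm:unitary}
If every $W_x$ is a unitary channel on a finite-dimensional system, then
\[
  \dot C_{\DI}(W)=\underline d_M\big(\widetilde\cX\big),\qquad
  \dot C^{\mathrm{sim}}_{\DI}(W)=\dot C^{\mathrm{fix}}_{\DI}(W)
  =\frac12\,\underline d_M\big(\widetilde\cX\big).
\]
\end{theorem}

\begin{proof}
The Choi states are pure, so $\sqrt\cJ=\cJ$ and
$\underline d_\beta(W)=\underline d_M(\widetilde\cX)$. Theorem \ref{thm:fixed} gives the
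second claim. The dilations of a unitary $U$ have the form $U\ox\ket e$, so
$\Delta^2=\min_{|\xi|\leq1}\|U-\xi U'\|$. Since $\|U-\xi U'\|\geq1-|\xi|$, moving $\xi$
radially to the unit circle at most doubles this norm. Hence
$\Delta^2\leq\beta\leq2\Delta^2$ and $\underline d_\Delta=2\underline d_\beta$. Theorem
\ref{thm:capacity} gives the first claim.
\end{proof}

For noisy cells the doubling affects only some directions. Let
$\theta\mapsto V_\theta$ be a $C^2$ family of isometries $A\to B\ox E$ on an open set
$\Omega\subset\mathbb R^d$, and let $W_\theta$ be the channel dilated by $V_\theta$.
Define the Hermitian \emph{generator} in direction $v\in\mathbb R^d$, the \emph{Kraus
span}, and the space of directions whose generators lie in that span:
\[
  H_\theta(v)=-\ii V_\theta^\dagger\,\partial_vV_\theta,\qquad
  \cK_\theta=\{V_\theta^\dagger GV_\theta:G=G^\dagger\text{ on }E\},\qquad
  \cD_\theta=\{v:H_\theta(v)\in\cK_\theta\}.
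\]

\begin{definition}
\label{def:regular}
The family is \emph{regular of type $(d,h)$} if the following hold on $\Omega$:
\begin{itemize}
\item[(R1)] the $|E|$ Kraus operators of $V_\theta$ are linearly independent;
\item[(R2)] the map $\theta\mapsto W_\theta$ and its differential are injective;
\item[(R3)] $\dim\cK_\theta$ is constant, and $\dim\cD_\theta=d-h$ is constant.
\end{itemize}
\end{definition}

\begin{theorem}
\label{thm:smooth}
Let $W$ be the restriction of a regular family of type $(d,h)$ to a closed cube
$\Theta\subset\Omega$ with nonempty interior, or a finite union of such cells of the
same type. Then
\[
  \dot C_{\DI}(W)=\frac{d+h}2,\qquad
  \dot C^{\mathrm{sim}}_{\DI}(W)=\dot C^{\mathrm{fix}}_{\DI}(W)=\frac d2 .
\]
\end{theorem}

\begin{proof}
The packing number of a finite union lies between the largest one and the sum of
those of its pieces, so it suffices to find the order of the packing numbers of one
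cube. Take a closed cube $\Theta'\subset\Omega$ containing $\Theta$ in its interior.
Below, $\theta$ and $\theta+v$ lie in $\Theta'$, and all implied constants are uniform
by compactness. Write $V=V_\theta$, $V'=V_{\theta+v}$ and $H=H_\theta(v)$.

By (R2), $\|W_\theta-W_{\theta+v}\|_\diamond\asymp|v|$. Also
$\beta(W_\theta,W_{\theta+v})\leq\|V-V'\|\lesssim|v|$. Eq.~\eqref{eq:compare} then gives
$\beta\asymp|v|$ and $\Delta\gtrsim|v|$. So both bounds in Eq.~\eqref{eq:sim} equal
$d/2$. For the unrestricted capacity we show that
\begin{equation}
\label{eq:ballbox}
  \Delta(W_\theta,W_{\theta+v})^2\asymp|v|^2+\dist(v,\cD_\theta).
\end{equation}
Let $\nu$ be the Hilbert--Schmidt distance from $H$ to $\cK_\theta$. On a compact set, the
nonzero singular values of a continuous family of linear maps of constant rank stay
away from zero. By (R3), the map $G\mapsto V^\dagger GV$ thus has a uniformly bounded
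right inverse on $\cK_\theta$, and the orthogonal projection onto $\cK_\theta$ is
continuous in $\theta$. The same fact, applied to $v\mapsto H_\theta(v)$ modulo
$\cK_\theta$, gives $\nu\asymp\dist(v,\cD_\theta)$.

For the upper bound in Eq.~\eqref{eq:ballbox}, choose a Hermitian $G$ with
$\|G\|\lesssim|v|$ such that $V^\dagger GV$ is the projection of $H$ onto $\cK_\theta$.
Then $e^{-\ii G}V'$ is a dilation of $W_{\theta+v}$, and
\[
  V^\dagger e^{-\ii G}V'=\1+\ii(H-V^\dagger GV)+O(|v|^2).
\]
Hence $\Delta^2\lesssim\nu+|v|^2$.

For the lower bound, take any two dilations with a common environment. By (R1) and
(F1) they are $ZV$ and $Z'V'$ for isometries $Z,Z'$ defined on $E$. Let
$C=Z^\dagger Z'$, a contraction on $E$, and let $\kappa=\|\1-V^\dagger CV'\|$. We already
know that $\kappa\gtrsim|v|^2$. Furthermore,
\[
  (CV'-V)^\dagger(CV'-V)\leq2\re(\1-V^\dagger CV')\leq2\kappa\1,
\]
so $\|(C-\1)V'\|\leq\sqrt{2\kappa}+\|V-V'\|\lesssim\sqrt\kappa$. By (R1), the map
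$X\mapsto XV'$ is injective on operators $X$ on $E$. Hence
$\|C-\1\|\lesssim\sqrt\kappa$, and
\[
  V^\dagger CV'=V^\dagger CV+V^\dagger(V'-V)+V^\dagger(C-\1)(V'-V)
  =V^\dagger CV+\ii H+O(\kappa).
\]
The left-hand side is $\1+O(\kappa)$. Taking anti-Hermitian parts gives
$H+V^\dagger(\im C)V=O(\kappa)$, so $\nu\lesssim\kappa$. This proves
Eq.~\eqref{eq:ballbox}.

For small $\delta$, a $\Delta$-ball of radius $\delta$ in $\Theta'$ with centre
$\theta\in\Theta$ is therefore comparable to a box. This box has $d-h$ sides of length
$\delta$ along $\cD_\theta$, and $h$ sides of length $\delta^2$. Its volume is of order
$\delta^{d+h}$. Around the points of a largest $\delta$-packing of $\Theta$, the balls of
radius $\delta/2$ are disjoint and those of radius $\delta$ cover $\Theta$. Thus
$\Pi_\delta\asymp\delta^{-(d+h)}$, and Theorem \ref{thm:capacity} completes the proof.
\end{proof}

As an illustration, let the letter be an arbitrary qubit rotation, followed by a fixed
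noise channel that is invertible as a linear map and has Kraus operators $K_e$. Here
$d=3$, and the generators run through all traceless Hermitian matrices. The Kraus span
contains $\1$, so $h=4-\dim\operatorname{span}\{K_e^\dagger K_{e'}\}$. Theorem
\ref{thm:smooth} gives the following values.
\[
\begin{array}{l|ccc}
 \text{noise} & h & \dot C_{\DI} & \dot C^{\mathrm{sim}}_{\DI}\\ \hline
 \text{none} & 3 & 3 & 3/2\\
 \text{phase flip with probability in }(0,\tfrac12) & 2 & 5/2 & 3/2\\
 \text{amplitude damping with parameter in }(0,1) & 0 & 3/2 & 3/2
\end{array}
\]
The simultaneous capacity is the same in all three cases. The general capacity depends
on the type of noise, but not on its strength within these ranges.

\section{Conclusions and discussion}
\label{sec:conclusions}
We have determined the linearithmic DI capacity of every finite-dimensional memory
cell, with and without a fixed probe. The principle suggested in \cite{CDBW:qHTL}, that
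this capacity is half a Minkowski dimension, remains true when the letters are
channels. The dimension must then be measured in the metric $\Delta$. The square-root
geometry of output states describes exactly what a fixed probe can achieve.

For regular smooth cells, simultaneous decoding loses rate if and only if some
generator lies outside the Kraus span. The whole loss comes from having to fix the
probe, since $\dot C^{\mathrm{sim}}_{\DI}=\dot C^{\mathrm{fix}}_{\DI}$ for these cells.
This mechanism is absent for $|A|=1$, so our examples do not address the separation
question for cq-channels themselves. For a general cell we only bound the simultaneous
capacity, by Eq.~\eqref{eq:sim}.

Three limitations suggest further work. First, the receiver's own memory and operations
are noiseless, and at rates close to capacity our tests entangle blocks of up to
$n^{1-\epsilon}$ cells with $\epsilon$ small. It would be useful to know the capacity of a
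general cell when this block size is limited. Second, the codes come from a pigeonhole
argument, and we give no efficient encoder. Third, Lemma \ref{lemma:chart} and the
rounding in Theorem \ref{thm:fixed} use finite dimension. Optical reading under an
energy constraint is therefore not covered.

\end{document}
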